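# Regret Bounds for Multilabel Classification When Only the Top Labels Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric regret bounds for multi-label classification assume that all $m$ conditional label probabilities are smooth, although Precision@$\kappa$ asks for only $\kappa$ labels per instance. We ask how many labels really need to be smooth. For Euclidean features the answer is $\kappa$. If each label is smooth only where it is among the $\kappa$ most likely, the minimax regret has the same order as under full smoothness. Without a margin condition it even has the same leading constant, which we compute. In general metric spaces, $\kappa+1$ labels suffice for the optimal rate. The $k$-nearest neighbor classifier does not share this property. Even when the $m/8$ most likely labels are smooth, its worst-case regret grows linearly in $m/\kappa$ for every $k$, whereas the optimal dependence is logarithmic.

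## 1 Introduction

In large-scale multi-label classification (MLC), a classifier typically returns $\kappa$ labels out of a much larger set of $m$, and is scored by the fraction that are relevant. Busa-Fekete et al. [5] showed that the $k$-nearest neighbor ($k$-NN) classifier handles this task well: its Precision@$\kappa$ regret depends on $m$ only through $\log m$. Their smoothness assumption is stated in the infinity norm, so it constrains every label at every point, including labels that the Bayes classifier never predicts. It is natural to ask whether the regularity of those labels matters.

One might expect that it does not, since a label that is never among the best cannot have a large local average. The difficulty is that $k$-NN selects labels by their average around a query and is then scored at the query itself. An irregular label can be competitive on a neighborhood and poor at its center. With many labels, every query can be the center of such a defect. We show that this ruins $k$-NN, and that a different use of nearest neighbors avoids the problem at no statistical cost.

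Several earlier contributions are relevant. The measure-based form of smoothness comes from [6], and top-$\kappa$ margin conditions from [5, 7], following [1]. The plug-in analyses in [5, 7, 12] control the estimation error of every label. Our classifier is a soft version of the Proto-NN rule of [10], and is related to the denoised nearest neighbor rule of [14]. For recent analyses of prototype rules, see [2, 9]. Requiring regularity only around an optimum is a familiar idea in bandit problems [4], and binary histogram rules have been analyzed under conditions tied to the decision boundary [3]. Our sharp constant uses the optimal recovery kernel and the many-hypotheses argument from sup-norm regression [8, 11]. We are not aware of earlier work on the cost of irregular labels in top-$\kappa$ prediction.

**Main results.** We introduce top-$q$ smoothness, which constrains a label only where it is among the $q$ most likely. The assumption of [5] is the case $q=m$. Let $\lambda$ be the smoothness exponent and $\beta$ the margin exponent. We give a classifier with expected regret
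$$O\Big(\big(\log(em/\kappa)/n\big)^{\frac{\lambda(1+\beta)}{2\lambda+1}}\Big)$$
for $q=\kappa$ in Euclidean spaces and for $q=\kappa+1$ in general metric spaces (Theorem 4.1). A matching lower bound holds already for $q=m$ (Theorem 4.3). This also shows that the logarithm left open in [5] is necessary for Precision@$\kappa$. For $\beta=0$ and $m/\kappa\to\infty$, we determine the minimax regret up to a factor $1+o(1)$ and find that it is the same for all $q\ge\kappa$ (Theorem 4.4).

For $k$-NN, the logarithmic factor is replaced by $m/\kappa$, with matching upper and lower bounds for fixed $\kappa$ (Theorem 5.1). In particular, to reach a small constant regret without a margin condition, $k$-NN needs order $(m/\kappa)^{2+1/\lambda}$ examples where order $\log(m/\kappa)$ are enough.

## 2 Preliminaries and notation

Let $(\mathcal X,\rho)$ be a separable metric space. We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\{0,1\}^m$. The law of $X$ is $\mu$, and $\eta_j(x)=\mathbf P(Y_j=1\mid X=x)$. The labels may be arbitrarily dependent given $X$.

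Write $B(x,R)$ for the open ball and
$$r(x,u)=\mu\big(B(x,\rho(x,u))\big).$$
We assume that $\rho(x,X)$ has no atoms for any $x$, so that $r(x,X)$ is uniform on $[0,1]$. All ties are broken by index.

Let $T^q(v)$ be the set of indices of the $q$ largest entries of $v\in\mathbb R^m$, and $v_{(i)}$ its $i$-th largest entry. Fix $\kappa<m$. For a set $S$ of $\kappa$ labels, put $v_S=\kappa^{-1}\sum_{j\in S}v_j$. The Bayes set, its precision, and the gap are
$$S^*(x)=T^\kappa(\eta(x)),\qquad \eta^*(x)=\eta_{S^*(x)}(x),\qquad g(x)=\eta_{(\kappa)}(x)-\eta_{(\kappa+1)}(x).$$
A classifier $\phi$ maps each $x$ to a set of $\kappa$ labels, possibly at random. Its Precision@$\kappa$ regret is
$$\mathrm{Reg}(\phi)=\int\big(\eta^*(x)-\eta_{\phi(x)}(x)\big)\,d\mu(x),$$
averaged over this randomization. The $k$-NN classifier $\phi^{n,k}$ applies $T^\kappa$ to the average label vector of the $k$ examples nearest to $x$.

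The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $n,m,\kappa,q,k$, or the sparsity level $s$ defined below. The same applies to constants named $c$ or $C$.

## 3 Smoothness, margin and sparsity conditions

Our only new assumption is the first one.

**Assumption 3.1** (Top-$q$ smoothness). For constants $\lambda\in(0,1]$ and $C_\lambda>0$, and all $x,u\in\mathcal X$,
$$|\eta_j(x)-\eta_j(u)|\le C_\lambda\, r(x,u)^\lambda\qquad\text{for all } j\in T^q(\eta(x))\cup T^q(\eta(u)).$$

The assumption becomes stronger as $q$ grows. A label that never enters the top $q$ need only be measurable. The other two assumptions are taken from [5].

**Assumption 3.2** (Margin). For constants $\beta\ge0$ and $K_\beta\ge1$, we have $\mu(g<\xi)\le K_\beta\xi^\beta$ for all $\xi>0$.

**Assumption 3.3** (Sparsity). For a constant $t\in(0,1/2]$ and some $1\le s\le m$, at most $s$ entries of $\eta(x)$ exceed $t$ at any $x$.

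These are void when $\beta=0$ and $s=m$, respectively.

Our lower bounds use the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\lambda\le1$. We denote by $\mathcal P_q$ the class of distributions with uniform marginal on $\mathbb T^d$ that satisfy Assumptions 3.1–3.3. Thus $\mathcal P_m\subseteq\dots\subseteq\mathcal P_\kappa$.

*Remark* 3.4. (On $q<\kappa$) Fewer than $\kappa$ smooth labels do not allow uniform learning. Let $\kappa-1$ labels have probability $t$, let two more have probabilities $tf/2$ and $t(1-f)/2$, and let the rest be zero. If $f$ consists of independent fair bits on a sufficiently fine partition, every learner has regret of order $t/\kappa$, whatever $n$ is.

## 4 Optimal regret

### 4.1 The anchor classifier

Let $n\ge20$. Set aside $N=\lceil n/\log n\rceil$ sample points, called *anchors*, and discard their labels. Denote the remaining $n'=n-N$ examples by $(X^l,Y^l)$.

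Choose a mass $r_0$, put $\ell=\lceil Nr_0\rceil$, and choose a probability vector $(w_1,\dots,w_\ell)$, with $w_i=0$ for $i>\ell$. Define $w_z(x)=w_i$ when $z$ is the $i$-th nearest anchor to $x$. Given voting weights $v_z$, anchor $z$ stores the set
$$\hat S_z=T^\kappa\Big(\sum_{l\le n'}v_z(X^l)\,Y^l\Big).$$
On a query $x$, the classifier draws an anchor $z$ with probability $w_z(x)$ and returns $\hat S_z$. We use two versions.

- The **uniform** version $\phi^{\rm unif}$ has $w_i=1/\ell$. Let $B_z$ be the open ball around $z$ that reaches to its $\ell$-th nearest other anchor. Then $v_z$ is the indicator of $\mathcal N_z=\{w_z>0\}\cup B_z$.
- The **tapered** version $\phi^{\rm tap}$ has $w_i\propto1-(i/\ell)^\lambda$ and $v_z=w_z$.

In both versions, the region that may receive $\hat S_z$ is part of the region that voted for it. A label that is poor on much of that region therefore loses the vote, whether or not it is smooth.

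### 4.2 Regret upper bound

All proofs are in the appendices.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that either*

1. *$q\ge\kappa$, and $\mathcal X$ is a subset of Euclidean space $\mathbb R^d$ or of $\mathbb T^d$; or*
2. *$q\ge\kappa+1$, and $\mathcal X$ is arbitrary.*

*With $r_0=\min\{1/4,\ (\log(em/\kappa)/n)^{1/(2\lambda+1)}\}$,*
$$\mathbf E\,\mathrm{Reg}(\phi^{\rm unif})\lesssim\Big(\frac{\log(em/\kappa)}{n}\Big)^{\frac{\lambda(1+\beta)}{2\lambda+1}}.$$
*The constant depends only on $\lambda,C_\lambda,\beta,K_\beta$ and, in case 1, on $d$.*

*Remark* 4.2. (On the comparison with $k$-NN) Theorem 5.7 of [5] is a high-probability bound for $q=m$. Converted directly to expectation, it gives the same power of $n$ with $\log(mn)$ in place of $\log(em/\kappa)$. Neither result uses sparsity.

### 4.3 Regret lower bound

**Theorem 4.3.** *Let $d\lambda\beta\le1$ and $m\ge3\kappa$, and let $K_\beta$ exceed a constant depending on $d,\lambda,C_\lambda,\beta,t$. Every learning rule $\hat\phi$ satisfies*
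$$\sup_{\mathcal P_m}\mathbf E\,\mathrm{Reg}(\hat\phi)\gtrsim\min\Big\{1,\frac{\log(em/\kappa)}{n}\Big\}^{\frac{\lambda(1+\beta)}{2\lambda+1}}.$$

Hence all classes $\mathcal P_q$ with $q\ge\kappa$ have the same minimax rate. Taking $d=1$ covers the usual range $\lambda\beta\le1$ of [1].

### 4.4 The leading constant

Irregular labels might still cost a constant factor. Without a margin condition, they do not. Define
$$\Lambda=\max\Big\{\tfrac14\log\frac s\kappa,\ t(1-t)\log\frac m\kappa\Big\},\qquad
\Delta_n=C_\lambda^{\frac1{2\lambda+1}}\Big(\frac{(\lambda+1)(2\lambda+1)}{\lambda^2}\cdot\frac\Lambda n\Big)^{\frac\lambda{2\lambda+1}}.$$

**Theorem 4.4.** *Let $\beta=0$. Let $m,s,\kappa$ vary with $n$ so that $m/\kappa\to\infty$ and $\log(m/\kappa)=o(n)$. Then, uniformly in $\kappa\le q\le m$,*
$$\inf_{\hat\phi}\sup_{\mathcal P_q}\mathbf E\,\mathrm{Reg}(\hat\phi)=(1+o(1))\,\Delta_n .$$
*The classifier $\phi^{\rm tap}$ with $r_0=(\Delta_n/C_\lambda)^{1/\lambda}$ attains this value. Its upper bound also holds when the uniform marginal is replaced by any fixed $\mu$ with a Lebesgue density on $\mathbb R^d$.*

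*Remark* 4.5. (On sparsity) The theorem also measures the benefit of sparsity for Precision@$\kappa$. When $s/\kappa$ is bounded, the minimax regret is $(4t(1-t))^{\lambda/(2\lambda+1)}+o(1)$ times its value for $s=m$.

## 5 Regret bounds for $k$-NN

For $q=m$, the regret of a well-tuned $k$-NN classifier is logarithmic in $m$ [5]. This fails even if a constant fraction of the labels is smooth at every point.

**Theorem 5.1.** *Let $d\ge2$, $d\lambda\beta\le1$ and $\kappa\le q\le m/8$. Let $K_\beta$ exceed a constant depending on $d,\lambda,C_\lambda,\beta,t$. For any $1\le k\le n$, put $\varepsilon=k^{-1/2}+(k/n)^\lambda$. Then*
$$\min\Big\{\varepsilon^\beta,\ \frac m\kappa\,\varepsilon^{1+\beta}\Big\}\ \lesssim\ \sup_{\mathcal P_q}\mathbf E\,\mathrm{Reg}(\phi^{n,k})\ \lesssim\ \frac m\kappa\Big(\varepsilon\sqrt{\log(2\kappa)}\Big)^{1+\beta}.$$

*Remark* 5.2. (On the best choice of $k$) The smallest value of $\varepsilon$ is of order $n^{-\lambda/(2\lambda+1)}$. For fixed $\kappa$ and $m\le n^{\lambda/(2\lambda+1)}$, the best $k$ therefore gives regret of exact order
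$$m\cdot n^{-\frac{\lambda(1+\beta)}{2\lambda+1}}.$$
If $\beta=0$ and $m/\kappa\ge n^{\lambda/(2\lambda+1)}$, the worst-case regret is bounded away from zero for every $k$. The anchor classifier remains uniformly consistent as long as $\log(m/\kappa)=o(n)$.

## 6 Conclusions

For Precision@$\kappa$ with Euclidean features, smoothness of the Bayes labels is statistically as good as smoothness of all labels. The logarithmic dependence of $k$-NN on $m$, in contrast, relies on the regularity of labels that should never be predicted.

Our bounds are in expectation, and the tuning uses the smoothness parameters. Theorem 5.1 concerns unweighted $k$-NN with a deterministic $k$. We have not determined the leading constant for $\beta>0$, or whether $q=\kappa$ suffices for fast rates in every metric space.

# Supplementary material

## A Technical lemmas

The first lemma collects the consequences of top-$q$ smoothness.

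**Lemma A.1.** *Let Assumption 3.1 hold with $q\ge\kappa$, and let $b\ge C_\lambda\min\{r(x,u),r(u,x)\}^\lambda$. For all $i\in S^*(u)$ and $j\notin S^*(u)$:*

- *(a) $|\eta_{(l)}(x)-\eta_{(l)}(u)|\le b$ for every $l\le q$.*
- *(b) $\eta_i(x)-\eta_j(x)\ge\eta_i(u)-\eta_{(\kappa)}(u)-2b\ge-2b$.*
- *(c) $\eta_i(x)-\eta_j(x)\ge g(x)-4b$, and $\eta_i(x)-\eta_j(x)\ge(\eta_{(\kappa)}(x)-\eta_j(x))_+-2b$.*
- *(d) $\eta^*(x)-\eta_{S^*(u)}(x)\le2b\,\mathbb I\{g(x)\le2b\}$.*

*Proof.* The top $l$ labels at either point lose at most $b$ at the other, which gives (a).

For (b), we have $\eta_i(x)\ge\eta_i(u)-b$. If $j\in S^*(x)$, then $\eta_j(x)\le\eta_j(u)+b\le\eta_{(\kappa)}(u)+b$. Otherwise $\eta_j(x)\le\eta_{(\kappa)}(x)\le\eta_{(\kappa)}(u)+b$.

If $S^*(x)=S^*(u)$, then (d) and the first part of (c) are immediate. Otherwise, pair $S^*(u)\setminus S^*(x)$ with $S^*(x)\setminus S^*(u)$ and apply (b) to each pair. This gives $g(x)\le2b$ and (d), and the first part of (c) then follows from (b). The second part follows from (b) and $\eta_i(x)\ge\eta_{(\kappa)}(u)-b\ge\eta_{(\kappa)}(x)-2b$. ∎

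For the lower bounds, put $\gamma=d\lambda\le1$ and let $V_d$ be the volume of the Euclidean unit ball. On $\mathbb T^d$ we have $r(x,u)=V_d\rho(x,u)^d$ when $\rho(x,u)\le1/2$, and $r(x,u)\gtrsim\rho(x,u)^d$ always. A $\gamma$-Hölder function with a small enough constant therefore satisfies the inequality in Assumption 3.1.

A *block* is a set of $\kappa$ identical labels. Labels not mentioned in a construction are identically zero.

Consider the following prior. There are disjoint groups of $M$ blocks each, and finitely many bumps $T_z\ge0$, each assigned to a group. Bumps in the same group are positive on disjoint sets. Independently for each $z$, choose a block $J_z$ uniformly from its group. Block $j$ has regression function
$$a+\sum_{z:\,J_z=j}T_z,$$
where $a\in(0,1)$ is a base level. Any further blocks have fixed regression functions, and all blocks are conditionally independent given $X$. The sum above is also a maximum, so it inherits the Hölder constant of the bumps.

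**Lemma A.2.** *Let $P_0$ and $P_z$ be the laws of $n$ binary examples with regression functions $a$ and $a+T_z$. Put $L_z=dP_z/dP_0$ and $\chi_z=\mathbf E_0L_z^2-1$. At any $x$ where the further blocks are at most $a$, every learning rule satisfies*
$$\mathbf E\,\eta_{\hat\phi(x)}(x)\le a+\sum_z\pi_zT_z(x)$$
*on average over the prior, where for every $A>0$,*
$$\pi_z\le\min\Big\{\frac1M+\sqrt{\frac{\chi_z}M},\ \ \frac AM+P_z(L_z>A)\Big\}.$$

*Proof.* Conditioning on the sample gives the first inequality with $\pi_z=\mathbf E\max_j\mathbf P(J_z=j\mid\text{sample})$.

Let $L_{z,j}$ be $L_z$ evaluated on block $j$. Relative to the model without bumps, the likelihood is $\prod_zL_{z,J_z}$. In that model, given the features, factors with different $z$ are independent and have mean one. The posterior of $J_z$ is thus proportional to $L_{z,j}$, and $\pi_z=M^{-1}\mathbf E_0\max_jL_{z,j}$. To finish, take expectations in
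$$\max_jL_{z,j}\le1+\Big(\sum_j(L_{z,j}-1)^2\Big)^{1/2},\qquad \max_jL_{z,j}\le A+\sum_jL_{z,j}\mathbb I\{L_{z,j}>A\}.\qquad∎$$

## B Proof of Theorem 4.1

Put $L=\log(em/\kappa)$, $\Delta=r_0^\lambda$ and $b=C_\lambda(2r_0)^\lambda$. Since the regret is at most one, we may assume that $n$ is large and $r_0<1/4$. Then $nr_0\Delta^2=L$, and both $\ell$ and $nr_0$ exceed a fixed positive power of $n$. Call a quantity *negligible* if it decays faster than every power of $n$.

**Step 1: the anchors.** Let $F$ be the set of $x$ whose $\ell$-th nearest anchor $z$ has $r(x,z)>2r_0$. By the Chernoff bound, $\mathbf E\mu(F)\le e^{-c\ell}$. A further Chernoff bound and Markov's inequality show that the event
$$\mathcal E=\big\{\mu(F)\le e^{-c\ell/2},\ \text{ and } r_0/2\le\mu(B_z)\le2r_0\text{ for all }z\big\}$$
fails with negligible probability. We work on $\mathcal E$. Lemma A.1 then applies to $x$ and $z$ whenever $x\in\mathcal N_z\setminus F$.

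**Step 2: transferring the margin condition.** Define $\nu(A)=\ell^{-1}\sum_z\mu(A\cap\mathcal N_z)$. Every point belongs to exactly $\ell$ of the sets $\{w_z>0\}$, so
$$\nu(A)\le\mu(A)+\ell^{-1}\sum_z\mu(A\cap B_z).$$
In particular $\nu(\mathcal X)\le3$, and $\nu(F)$ is negligible. We claim that
$$\mathbf E\big[\mathbb I_{\mathcal E}\,\nu(g\le y)\big]\lesssim y^\beta\qquad\text{for all } y\ge b.\tag{1}$$

In case 1 we use Stone's cone argument [13]. Cover $\mathbb R^d$ by $C_d$ cones with apex $x$ and angular diameter at most $\pi/3$. On the torus, first lift each anchor to its copy nearest $x$. If $z,z'$ lie in one cone and $z'$ is no farther from $x$ than $z$, then $\rho(z,z')\le\rho(z,x)$. Each cone therefore contains at most $\ell$ anchors with $x\in B_z$. Hence $\nu\le(1+C_d)\mu$, and (1) follows.

In case 2, if $B_z$ meets $\{g\le y\}$, then $g(z)\le y+2b$ by Lemma A.1(a). The expected number of such anchors is at most $NK_\beta(y+2b)^\beta$. Each contributes at most $2r_0/\ell\le2/N$, which proves (1).

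**Step 3: decomposing the regret.** Let $p^z$ and $\bar g_z$ be the averages of $\eta$ and $g$ over $\mathcal N_z$, and put $E_z=p^z_{S^*(z)}-p^z_{\hat S_z}$. The pointwise regret is nonnegative and $w_z\le\mathbb I_{\mathcal N_z}/\ell$. With Lemma A.1(d), this gives
$$\mathrm{Reg}(\phi^{\rm unif})\le\frac1\ell\sum_z\int_{\mathcal N_z}(\eta^*-\eta_{\hat S_z})\,d\mu\le2b\,\nu(g\le2b)+\nu(F)+\frac1\ell\sum_z\mu(\mathcal N_z)E_z.\tag{2}$$
By (1), the first two terms have expectation $O(\Delta^{1+\beta})$.

**Step 4: the votes.** Fix the anchors. Except with negligible probability, each $\mathcal N_z$ contains at least $k_0=nr_0/8$ labeled examples. Fix $z$ and condition on this number. The deviation $\xi_j$ of the empirical frequency of label $j$ from $p_j^z$ satisfies $\mathbf P(|\xi_j|\ge y)\le2e^{-2k_0y^2}$.

Put $y_0=\max\{3\Delta,b\}$, so that $k_0y_0^2\ge L\ge1$. Integrating the tail gives, for $y\ge y_0$,
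$$\frac1\kappa\sum_j\mathbf E\big[|\xi_j|\,\mathbb I\{|\xi_j|\ge y\}\big]\le\frac{2m}\kappa e^{-2k_0y^2}\Big(y+\frac1{4k_0y}\Big)\le3y\,e^{-(y/y_0)^2}.\tag{3}$$

Pair each $i\in S^*(z)\setminus\hat S_z$ with a distinct $j\in\hat S_z\setminus S^*(z)$. Lemma A.1(c), the bound on $\mu(F)$, and the definition of $\hat S_z$ give
$$\bar g_z-5b\le p^z_i-p^z_j\le2\max\{|\xi_i|,|\xi_j|\}.$$
There are at most $\kappa$ pairs, so (3) gives $\mathbf EE_z\le8y_0$ in all cases. If $\bar g_z\ge7y$ with $y\ge y_0$, every pair contains a deviation of at least $y$, and (3) gives $\mathbf EE_z\le6ye^{-(y/y_0)^2}$.

By Markov's inequality within each $\mathcal N_z$,
$$\frac1\ell\sum_z\mu(\mathcal N_z)\,\mathbb I\{\bar g_z\le y\}\le2\nu(g\le2y).$$
Split the anchors according to the thresholds $7\cdot2^ly_0$ for $\bar g_z$ and apply (1). The expectation of the last term in (2) is then at most a constant times
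$$y_0^{1+\beta}+\sum_{l\ge0}(2^ly_0)^{1+\beta}e^{-4^l}\lesssim\Delta^{1+\beta}.\qquad∎$$

## C Proof of Theorem 4.3

Put $a=t/2$ and $M=\lfloor m/\kappa\rfloor-1\ge2$. For a large constant $C_1$, let
$$h^{-1}=1+\big\lceil(C_1n/\log M)^{1/(2\gamma+d)}\big\rceil,\qquad W=h\lceil h^{\gamma\beta-1}\rceil.$$
Since $\gamma\beta\le1$, we have $h^{\gamma\beta}\le W\le\min\{1,2h^{\gamma\beta}\}$.

Divide the slab $\{0\le x_1\le W\}$ into cubes $Q_z$ of side $h$. Use the prior of Lemma A.2 with one group and the bumps $T_z(x)=c_1\,\mathrm{dist}(x,Q_z^c)^\gamma$. Add one further block with regression function $a+c_1\,\mathrm{dist}(x,\text{slab})^\gamma$. For small $c_1$, all labels are smooth and have probability at most $t$.

The gap is $T_z$ on $Q_z$, and $c_1\,\mathrm{dist}(x,\text{slab})^\gamma$ outside the slab. Put $\delta=(\xi/c_1)^{1/\gamma}$. Using $\min\{1,y\}\le y^{\gamma\beta}$,
$$\mu(g<\xi)\lesssim W\min\{1,\delta/h\}+\min\{1,\delta\}\lesssim\delta^{\gamma\beta}\lesssim\xi^\beta.\tag{4}$$
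The constant here does not involve $K_\beta$. The prior is therefore supported on $\mathcal P_m$ once $K_\beta$ is large enough.

For large $C_1$,
$$1+\chi_z=\Big(1+\frac{\int T_z^2\,d\mu}{a(1-a)}\Big)^n\le e^{Cnh^{2\gamma+d}}\le M^{1/16}.$$
Thus $\chi_z\le M/16$ and $\pi_z\le3/4$. On $Q_z$ we have $\eta^*=a+T_z$, so the average regret is at least
$$\tfrac14\sum_z\int T_z\,d\mu\gtrsim Wh^\gamma\ge h^{\gamma(1+\beta)}.$$
Finally, $\gamma/(2\gamma+d)=\lambda/(2\lambda+1)$ and $\log M\asymp\log(em/\kappa)$. ∎

## D Proof of Theorem 4.4

It suffices to prove the upper bound for $q=\kappa$ and the lower bound for $q=m$. Under the hypotheses, $\Lambda\to\infty$, $r_0\to0$, and $\ell$ exceeds a fixed positive power of $n$. The definition of $\Delta_n$ is equivalent to
$$n\int_0^1(\Delta_n-C_\lambda y^\lambda)_+^2\,dy=\frac{2\lambda^2\,nr_0\Delta_n^2}{(\lambda+1)(2\lambda+1)}=2\Lambda.\tag{5}$$
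The probability density $\psi(y)=\frac{\lambda+1}\lambda(1-y^\lambda)_+$ on $[0,\infty)$ satisfies
$$\int y^\lambda\psi=\frac1{2\lambda+1},\qquad\int\psi^2=\frac{2(\lambda+1)}{2\lambda+1},\qquad \ell w_i=(1+o(1))\,\psi(i/\ell).$$

Given the anchors, let $\Phi^z=\mathbf E[w_z(X)Y]$, and let $\hat\Phi^z$ be its empirical version. Let $Z$ be the anchor drawn for an independent query $X$. The regret equals $\mathbf E\eta^*(X)-\sum_z\Phi^z_{\hat S_z}$. Comparing $\hat S_z$ with $S^*(z)$, which does not depend on the labeled examples, gives
$$\mathbf E\,\mathrm{Reg}(\phi^{\rm tap})\le\mathbf E\big[\eta^*(X)-\eta_{S^*(Z)}(X)\big]+\mathbf E\sum_z\max_{|S|=\kappa}(\hat\Phi^z-\Phi^z)_S.\tag{6}$$

**Step 1: approximation.** By Assumption 3.1, the first term of (6) is at most
$$\mathbf E[\eta^*(X)-\eta^*(Z)]+C_\lambda\mathbf E\,r(X,Z)^\lambda.$$
For the $i$-th nearest anchor $z$, the variable $r(X,z)$ has mean $i/(N+1)$. Jensen's inequality gives
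$$C_\lambda\mathbf E\,r(X,Z)^\lambda\le C_\lambda\sum_iw_i(i/N)^\lambda=(1+o(1))\frac{\Delta_n}{2\lambda+1}.$$

Next we show that the laws of $(X,Z)$ and $(Z,X)$ are $o(1)$ apart in total variation. The first has density $f_n(r(x,z))$ with respect to $\mu\otimes\mu$, where $f_n(y)=N\,\mathbf E\,w_{1+\mathrm{Bin}(N-1,y)}$. By the law of large numbers, $r_0f_n(r_0y)\to\psi(y)$ pointwise, and hence in $L^1$ by Scheffé's lemma. Since $r(x,X)$ is uniform, we may replace this density by $\psi(r(x,z)/r_0)/r_0$.

Let $x$ be a Lebesgue point of the density $p$ of $\mu$ with $p(x)>0$. Substitute $z=x+hy$, where $p(x)V_dh^d=r_0$. Both $r(x,z)/r_0$ and $r(z,x)/r_0$ tend to $|y|^d$. Moreover, $\mu(dz)/r_0$ tends to $dy/V_d$ in total variation on bounded sets. Therefore
$$\liminf_n\int\min\Big\{\psi\Big(\frac{r(x,z)}{r_0}\Big),\psi\Big(\frac{r(z,x)}{r_0}\Big)\Big\}\frac{\mu(dz)}{r_0}\ge\int\psi(|y|^d)\frac{dy}{V_d}=1.$$
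Fatou's lemma in $x$ proves the claim.

The function $\eta^*(x)-\eta^*(z)$ is antisymmetric. By Lemma A.1(a), it is $O(\Delta_n)$ unless both $r(x,z)$ and $r(z,x)$ exceed $2r_0$, which has probability at most $e^{-c\ell}$ under either law. Its expectation is thus $o(\Delta_n)$, uniformly in $\eta$.

**Step 2: estimation.** Fix the anchors and put $Q_z=\mathbf Ew_z(X)^2$. Then
$$\sum_zQ_z=\sum_iw_i^2=(1+o(1))\,\ell^{-1}\int\psi^2.\tag{7}$$
Fix $z$ with $Q_z>0$, and let $a_j=\mathbf E[w_z(X)^2Y_j]/Q_z$. Write
$$(\hat\Phi^z-\Phi^z)_j=\xi_j+a_j\zeta,$$
where $\xi_j$ and $\zeta$ are the centered empirical means of $w_z(X)(Y_j-a_j)$ and $w_z(X)$. The first of these summands has second moment $Q_za_j(1-a_j)$, and $\mathbf E|\zeta|\le\sqrt{Q_z/n'}$.

The vector $(a_j)$ is an average of values of $\eta$. Sparsity and convexity give $\sum_j(a_j-t)_+\le s$, so at most $s\Lambda$ labels have $a_j>t+1/\Lambda$. Call these group 1 and the others group 2. Set
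$$\sigma_1^2=\tfrac14,\quad L_1=\big(\log(s\Lambda/\kappa)\big)_+,\qquad\sigma_2^2=t(1-t)+1/\Lambda,\quad L_2=\log(m/\kappa).$$
Group $i$ has at most $\kappa e^{L_i}$ labels, each with $a_j(1-a_j)\le\sigma_i^2$. Also $\sigma_i^2L_i\le(1+o(1))\Lambda$.

For $j$ in group $i$, Bernstein's inequality gives $\mathbf P(\xi_j>\varphi_i(y))\le e^{-y}$, where
$$\varphi_i(y)=\sigma_i\sqrt{2Q_zy/n'}+w_1y/n'.$$
Put $\tau=\max_i\varphi_i(L_i)$. Subadditivity of $\varphi_i$ gives $\mathbf P(\xi_j-\tau>\varphi_i(y))\le e^{-L_i-y}$, and concavity then gives $\mathbf E(\xi_j-\tau)_+\le e^{-L_i}\varphi_i(1)$. Since $\max_S\xi_S\le\tau+\kappa^{-1}\sum_j(\xi_j-\tau)_+$, we obtain
$$\mathbf E\max_S(\hat\Phi^z-\Phi^z)_S\le(1+o(1))\sqrt{2\Lambda Q_z/n}+O\big(\Lambda/(\ell n)\big),$$
uniformly in the anchors and in $z$. By Cauchy–Schwarz, (7) and (5), the sum over $z$ is at most
$$(1+o(1))\sqrt{\frac{2\Lambda\int\psi^2}{nr_0}}+O(\Delta_n^2)=(1+o(1))\frac{2\lambda}{2\lambda+1}\Delta_n.$$
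Adding the bound of Step 1 proves the upper bound.

**Step 3: the lower bound.** Fix $\delta\in(0,1)$ and put $\Delta'=(1-\delta)\Delta_n$. Use the bumps
$$T_z(x)=\big(\Delta'-C_\lambda V_d^\lambda\rho(z,x)^\gamma\big)_+,$$
and let $h$ be the radius of their supports. For large $n$ they satisfy the smoothness inequality with constant $C_\lambda$. At distances up to $1/2$ this is the Hölder bound, and at larger distances it follows from $\Delta'\to0$.

Let $z$ range over a maximal $\delta h$-separated set. By a volume bound and greedy coloring, this set splits into $A_\delta=\lceil(5/\delta)^d\rceil$ classes, with points of the same class more than $2h$ apart. Assign one group of blocks to each class, as follows.

- If $\Lambda=t(1-t)\log(m/\kappa)$, take $M=\lfloor m/(\kappa A_\delta)\rfloor$ and $a=t-\Delta'$.
- Otherwise, take $M=\lfloor s/(\kappa A_\delta)\rfloor$ and $a=1/2$.

In both cases the prior is supported on $\mathcal P_m$, $M\to\infty$, and $\Lambda=(1+o(1))\,a(1-a)\log M$.

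Under $P_z$, the variable $\log L_z$ is a sum of $n$ independent terms. By a Taylor expansion and (5), its mean is
$$(1+o(1))\frac{n\int T_z^2\,d\mu}{2a(1-a)}=(1+o(1))(1-\delta)^{2+1/\lambda}\log M,$$
and its variance is $O(n\int T_z^2\,d\mu)=O(\log M)$. Chebyshev's inequality and Lemma A.2 with $A=M^{1-\delta}$ give $\pi_z\to0$, uniformly in $z$.

At most $A_\delta$ bumps are positive at any $x$, so $\mathbf E\eta_{\hat\phi(x)}(x)\le a+o(\Delta_n)$. Some center lies within $\delta h$ of $x$, so $\eta^*(x)\ge a+(1-\delta^\gamma)\Delta'$. Let $n\to\infty$ and then $\delta\to0$. ∎

## E Proof of Theorem 5.1

Both parts use the following fact. Given the distance $R$ from $x$ to its $(k+1)$-th neighbor, the $k$ nearest examples, in random order, are independent draws conditioned on $X\in B(x,R)$.

### E.1 Lower bound

We first build smooth leading labels. We then add irregular decoys that are competitive on a ball and poor near its center. Until Step 5, assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, chosen after all other constants in Steps 1–4.

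**Step 1: the smooth labels.** Put $a=t/2$, define $h$ by $V_dh^d=k/n$, and let $\omega=c_2\varepsilon^{1/\gamma}$ for a small constant $c_2$. Choose an odd multiple $W$ of $\omega$ in $[W_0,2W_0]$, where $W_0=\max\{10h,10\omega,\varepsilon^\beta/4\}$. Since $h\lesssim\varepsilon^{1/\gamma}$ and $\gamma\beta\le1$, we have $W\asymp\varepsilon^\beta$ and $W\le1/2$.

Cut the circle of first coordinates at $0,\omega,\dots,W$, and color the resulting arcs alternately with two colors. Let $D(x)$ be the $\gamma$-th power of the distance from $x_1$ to the nearest cut. For each color, introduce:

- a *leading block*, with regression function $a+c_1D$ on that color and $a-2c_1D$ elsewhere;
- $q$ identical labels, whose regression function is the minimum of $a$ and the preceding one.

For small $c_1$, these four functions are smooth and take values in $[a/2,t]$. They use at most $m/2$ labels, leaving room for $M=\lfloor m/(2\kappa)\rfloor$ decoy blocks.

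At every point, at least $q$ smooth labels have probability at least $a$. Hence Assumption 3.1 holds for any decoys with probabilities below $a$. The gap is $c_1D$, and the margin condition follows as in (4), with $\omega$ in place of $h$.

**Step 2: their votes.** Put $H=c_1\omega^\gamma\asymp\varepsilon$. Fix $x$ with $2h\le x_1\le W-2h$. Such points have mass at least $W/2$. By Chebyshev's inequality, for $\delta\le1/2$,
$$\mathbf P(|R/h-1|>\delta)\lesssim1/(k\delta^2).\tag{8}$$

For $h/2\le R\le2h$, the average of each of the four functions over $B(x,R)$ is at most $a-H/10+Ck^{-1/2}$. If $k^{-1/2}\ge(k/n)^\lambda$, this holds because the functions are at most $a+H$ on the ball and $H\lesssim k^{-1/2}$. Otherwise $\omega/h\lesssim c_2$. In the slab, the functions have period $2\omega$ and mean at most $a-H/8$. Integrating along chords shows that each ball average differs from the mean by $O(H\omega/h)$, which suffices for small $c_2$.

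By Chebyshev's inequality, given such an $R$, with probability at least $0.9$ every smooth label has at most
$$k(a-H/10)+C_2\sqrt k\tag{9}$$
positive votes among the $k$ neighbors.

Attach to every example an independent coin $U\sim\mathrm{Bernoulli}(a-H/20)$. Let $\Sigma$ be the sum of these coins over the neighbors. Since $k\ge\varepsilon_0^{-2}$, the Berry–Esseen theorem gives
$$\mathbf P\big(\Sigma>k(a-H/20)+C_2\sqrt k\big)\ge c.\tag{10}$$
A single decoy block equal to $U$ thus wins with constant probability, and then causes regret at least $H/20$ at $x$. This gives total regret $\gtrsim\varepsilon^{1+\beta}$, which proves the bound when $M\le130^d$.

**Step 3: decoys with holes.** For larger $M$, put
$$\delta=13\min\{M,1/\varepsilon\}^{-1/d},\qquad\vartheta=c_3\,\varepsilon\,\delta^{-d}\asymp\min\{1,M\varepsilon\},$$
with $c_3$ small. Then $\delta\le1/10$ and $\vartheta\le1$. Because $d\ge2$, we also have $\delta\ge\sqrt\varepsilon\ge k^{-1/4}$.

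Take a maximal $\delta h$-separated set of centers. Greedy coloring splits it into at most $(13/\delta)^d=\min\{M,1/\varepsilon\}$ classes, with centers of the same class more than $6h$ apart. Call $B(z,(1+2\delta)h)$ the *patch* of a center $z$, and $B(z,8\delta h)$ its *hole*.

Attach a second independent coin $U'\sim\mathrm{Bernoulli}(\vartheta)$ to every example. Each class has one decoy block. Its value is $0$ outside the patches of the class, $U(1-U')$ in their holes, and $U$ on the rest of the patches. All decoy probabilities are below $a$.

**Step 4: the winner has a hole at $x$.** By (8), $|R/h-1|\le\delta$ with probability close to one. Condition on such an $R$.

Some center $z_0$ lies within $\delta h$ of $x$, and its patch contains $B(x,R)$. Its decoy receives at least $\Sigma-G$ votes, where $G$ counts the neighbors in its hole with $U'=1$. For small $c_3$,
$$\mathbf EG\le k\vartheta(16\delta)^d\le kH/400.$$
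Thus $G\le kH/40$ with probability at least $0.9$. This event and the event in (9) are independent of the coins $U$. By (10), with constant probability $G\le kH/40$ and this decoy beats every smooth label.

Now consider a class with no hole containing $x$. At most one of its patches meets $B(x,R)$. Suppose there is one, with center $z$. Take $u\in B(x,R)$ such that $|u-x|\ge(1-2\delta)h$ and $u-x$ makes an angle of at most $\pi/3$ with $x-z$. Then
$$|u-z|\ge|u-x|+\tfrac12|x-z|\ge(1+2\delta)h.$$
In either case, a fraction at least $c\delta$ of $B(x,R)$ lies outside the patches of the class.

By the Chernoff bound and a union bound, all such classes receive at most $\Sigma-c'\delta k$ votes, except with probability at most $\sqrt k\,e^{-c'k^{3/4}}$. For small $\varepsilon_0$, this is less than half of the constant probability obtained above. Also $c'\delta>H/40$, because $\delta\ge\sqrt\varepsilon$.

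With constant probability, therefore, the largest vote is attained only by decoys with a hole at $x$. Decoys come in blocks of $\kappa$, so $k$-NN returns only such labels. Their probability at $x$ is at most $a(1-\vartheta)$, while $\eta^*(x)\ge a$. Integrating over $x$ gives regret
$$\gtrsim W\vartheta\asymp\varepsilon^\beta\min\{1,M\varepsilon\}.$$

**Step 5: the case $\varepsilon>\varepsilon_0$.** Here $k$ is bounded or $k/n$ is bounded below, and a constant lower bound suffices. Use only the two leading blocks, with cuts at $0$ and at a small constant $\omega$. The margin condition holds with a constant independent of $\omega$. Consider queries on the short arc.

If $k/n$ is bounded below and $\omega$ is small enough, the block of the long arc has a larger average, by a constant, on every ball of mass at least $k/(2n)$. It therefore wins with probability at least $1/2$ once $k$ exceeds a constant. If $k$ is bounded, take the two blocks conditionally independent. The wrong one then wins with constant probability. In both cases the regret is bounded below by a constant. ∎

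### E.2 Upper bound

Put $r_0=k/n$ and $b=C_\lambda(2r_0)^\lambda$. We may assume $r_0\le1/4$. Fix $x$. The mass of $B(x,R)$ lies in $[r_0/2,2r_0]$, except with probability $Ce^{-ck}\lesssim\varepsilon^{1+\beta}$. Condition on such an $R$.

Let $p_j$ be the average of $\eta_j$ on this ball, and $\xi_j$ the deviation of the $k$-NN estimate from $p_j$. Define
$$U_j=b+|\xi_j|+\max_{i\in S^*(x)}|\xi_i|,\qquad D_j=(\eta_{(\kappa)}-\eta_j)_+.$$
By Hoeffding's inequality, there is $y_0\asymp\varepsilon\sqrt{\log(2\kappa)}$ such that $\mathbf P(U_j>2^ly_0)\le e^{-4^l}$ for all $l\ge0$.

Pair each missed Bayes label $i$ with a distinct wrongly selected label $j$. Then $p_i-p_j\le U_j$. Apply Lemma A.1(b) and (c) with the roles of $x$ and $u$ exchanged, and average over $u\in B(x,R)$. This gives $\eta_i(x)-\eta_{(\kappa)}(x)\le3U_j$, and shows that the average of $D_j+g$ on the ball is at most $8U_j$.

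Let $A_j(y)$ be the set of points $x$ such that the average of $D_j+g$ over the ball of mass $r_0/2$ around $x$ is at most $y$. Since $D_j+g\ge0$, the preceding bound implies $x\in A_j(32U_j)$. The regret at $x$ is therefore at most
$$\frac1\kappa\sum_j\big(D_j(x)+3U_j\big)\,\mathbb I\{x\in A_j(32U_j)\}.\tag{11}$$

On the torus, all balls of mass $r_0/2$ have the same radius. A maximal separated subset of $A_j(y)$ thus gives a cover by such balls $B$, centered in $A_j(y)$, whose overlap is bounded in terms of $d$. Each satisfies
$$\int_BD_j\,d\mu\le y\mu(B),\qquad\mu(B)\le2\mu(B\cap\{g\le2y\}).$$
Summing over the cover gives
$$\int_{A_j(y)}(D_j+y)\,d\mu\lesssim y\,\mu(g\le2y)\lesssim y^{1+\beta}.$$
Split (11) according to the thresholds $2^ly_0$ for $U_j$, take expectations, and integrate over $x$. Each label contributes $O(y_0^{1+\beta}/\kappa)$, and summing over the $m$ labels proves the bound. ∎
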